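# Hyperspectral super-resolution without low-rank abundance maps: generic recovery and blind unmixing from the curvature of spectral variability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tensor-based guarantees for joint hyperspectral super-resolution and blind unmixing obtain uniqueness from spatial low rank. In this paper, we show that spectral variability can supply it instead. The spectrum of each material changes from pixel to pixel and between the two images, following an unknown law with a few state parameters. No rank, sparsity or purity condition is imposed on the abundances. For generic polynomial laws, generic abundances and states, and noiseless data, we give necessary and sufficient conditions for recovering the contribution of every material to every pixel. Each material must vary, and the pixelwise unknowns must be fewer than the measurements that depend on them. The result assumes a known blur satisfying a rank condition and an image above an explicit size. Quadratic laws suffice when the multispectral image depends on all the unknowns of a pixel and has at least as many bands. Otherwise, we require a higher degree and that every hyperspectral endmember vary. We also prove local stability and a single-image version, and we give an algebraic algorithm for one-parameter quadratic laws with at least three multispectral bands per material.**

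***Index Terms*—Hyperspectral super-resolution, spectral variability, blind unmixing, identifiability, image fusion.**

## I. Introduction

### A. Background

Hyperspectral super-resolution (HSR) estimates a super-resolution image (SRI) from a hyperspectral image (HSI) with coarse pixels and a multispectral image (MSI) with few bands. Hyperspectral unmixing (HU) splits each pixel into the contributions of its materials. Both tasks are affected by spectral variability: the spectrum of a material depends on the place and on the date [8].

Coupled tensor models provide exact recovery conditions for HSR [2], [3]. Variability between the two images was added to a Tucker model in [4], whose factors do not describe materials. Prévost *et al.* [1] then solved HSR and HU jointly. In their model, each of the $R$ materials has one spectrum per date and an abundance map of rank $L$. Recovery follows from the uniqueness of a block-term decomposition with ranks $(L,L,1)$, called LL1, and needs no pure pixel. Ding and Fu [5] allow variability across pixels by giving each material a block of low multilinear rank, and Song *et al.* [6] treat unregistered images under LL1.

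All these guarantees rest on spatial low rank, which real abundance maps satisfy only approximately. Matrix methods avoid this hypothesis, but their standard guarantees need sufficiently scattered abundances [7]. Models in which each endmember moves on an unknown manifold are used in practice [9], but we know of no identifiability theorem for them. This leaves open the question behind [1]: can a highly mixed scene with variable spectra be super-resolved and unmixed when its abundance maps have no special structure?

In this paper, we show that it can, because the spectra vary. With fixed endmembers, mixed pixels fill part of a linear subspace, which has no preferred basis. With endmembers on curved manifolds, they fill part of a curved manifold. We show that the third derivative of this manifold at a single point contains an LL1 tensor whose terms single out the materials. The structure that [1] assumes for the image thus holds automatically for the curvature of the data.

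Let $q$ be the number of abundances and variability parameters in one pixel. Let $K$ and $K_M$ be the numbers of HSI and MSI bands, and let $d$ be the downsampling ratio. Suppose that each material has at least one parameter, and that the parameters act on both images. For generic polynomial laws of sufficient degree, large enough images and a known blur satisfying Assumption 1 below, we prove that the noiseless joint problem has a unique solution exactly when

$$d^2q<K+d^2K_M .$$

This inequality says that one HSI pixel and its $d^2$ MSI pixels hold more measurements than unknowns. It allows more materials than MSI bands, and the spectral response of the MSI sensor need not be known. Theorem III.1 also covers parameters that act on one image only.

Several ideas come from earlier work. The data manifold is a join of cones. The tangent spaces and focal sets of joins are classical [10], [11], and Lemma III.3 is a coordinate form of that geometry. Uniqueness of the decomposition of a point along *given* manifolds is studied in [12], [13]. Here the manifolds are unknown and are seen through a blur.

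The closest result with unknown manifolds concerns additive decoders [14]. It assumes exact reconstruction of the whole data distribution, and linear independence of all first and within-block second derivatives. That condition fails for a model linear in the abundances, whereas we need a single normal direction and one finite pair of images. The principle that finitely many generic samples can rule out a whole finite-dimensional family is also known, see [15].

The rest of this section collects notation and tools. The model is set up in Section II and analyzed in Section III. Section IV gives the algorithm.

### B. Definitions and notations

The matrix $Y^{(3)}$ has the pixels of the image $\mathcal Y$ as its rows. We write $e_j$ for a coordinate vector, $\mathbb 1$ for an all-ones vector, $\boxtimes$ for the Kronecker product and $\dagger$ for the pseudo-inverse. Matrices carry the Frobenius inner product. "Almost every" and "null" refer to Lebesgue measure.

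### C. Preliminary results

**Theorem I.1.** [16, Theorem 2.1] *Consider a finite loopless matroid with rank function $\operatorname{rk}$, non-negative integer weights $w_n$, and an integer $K\ge1$. Suppose that $\sum_{n\in A}w_n\le K\operatorname{rk}(A)$ for every subset $A$. Then there are cyclic intervals $\mathcal J_n\subseteq\{1,\dots,K\}$ of lengths $w_n$ such that $\{n:j\in\mathcal J_n\}$ is independent for every $j$.*

We also use the following standard facts [17]–[19].

- **(F1)** Let a set be defined by polynomial equations and inequalities with coefficients in a field $\mathbb F\subseteq\mathbb R$, possibly with real quantifiers. If it contains a point whose coordinates are algebraically independent over $\mathbb F$, then it contains a neighborhood of that point. This follows from quantifier elimination.
- **(F2)** The Zariski closure of the image of a real polynomial map is irreducible, and its dimension is the generic rank of the map. Its proper algebraic subsets have smaller dimension.
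- **(F3)** A semialgebraic set is a finite disjoint union of cells, that is, semialgebraic submanifolds diffeomorphic to open cubes. The cells can be chosen compatible with a given semialgebraic subset, and so that a given semialgebraic map is $C^1$ on each. The frontier of a cell has smaller dimension than the cell. A semialgebraic surjection has a semialgebraic section.
- **(F4)** For a $C^1$ map in at most $p$ variables, the image of the points of rank less than $p$ has zero $p$-dimensional Hausdorff measure. The gradient of a $C^1$ function vanishes almost everywhere on its zero set.

## II. Proposed model

### A. Degradation model

The SRI has $IJ$ pixels $z_n\in\mathbb R^K$, and the MSI has $IJ$ pixels $y_n\in\mathbb R^{K_M}$. The HSI has $H=I_HJ_H$ pixels and is given by

$$Y_H^{(3)}=PZ^{(3)}=\sum_{n=1}^{IJ}p_nz_n^{\mathsf T},\tag{1}$$

where the blurring and downsampling matrix $P=[p_1,\dots,p_{IJ}]$ is known.

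**Assumption 1.** *We have $IJ=d^2H$ for an integer $d\ge2$, and the columns of $P$ can be partitioned into $d^2$ bases of $\mathbb R^H$.*

This holds for block averaging and for the Gaussian degradation used in [1], see Appendix C.

### B. Modeling spectral variability

Material $r$ has a *state* $\theta_r=(\alpha_r,\beta_r,\gamma_r)\in\mathbb R^{\nu_r}$, any part of which may be empty. Its spectrum at the date of the HSI is $c_r(\alpha_r,\beta_r)\in\mathbb R^K$. Its signature in the MSI is $m_r(\alpha_r,\gamma_r)\in\mathbb R^{K_M}$. Thus $\alpha_r$ describes properties that persist between the dates, while $\beta_r$ and $\gamma_r$ describe conditions at one date.

We call $x_r=(c_r,m_r)$ the *law* of the material. As in [1], no relation between $c_r$ and $m_r$ is imposed. With abundances $s_{n,r}$ and states $\theta_{n,r}$, the pixels are

$$(z_n,y_n)=\sum_{r=1}^Rt_{n,r},\qquad t_{n,r}=s_{n,r}\,x_r(\theta_{n,r}).\tag{2}$$

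We call the vectors $t_{n,r}$ the *components* of the scene. Taking all $\nu_r=0$ and abundance maps of rank $L$ gives the model of [1].

The laws are unknown polynomial maps of degree at most $\delta$. We collect their coefficients in a vector $\xi$, and all abundances and states in a vector $u$. We set

$$q=R+\sum_r\nu_r,\qquad q_H=\sum_r\dim\beta_r,\qquad q_M=\sum_r\dim\gamma_r,$$

$$k=\max(q_H,\;q-K_M).$$

Generically, $k$ is the number of degrees of freedom that an MSI pixel leaves undetermined when the laws are known.

### C. Indeterminacies

States can be reparametrized, and a scale can be exchanged between an abundance and a spectrum. The components are unaffected by these changes. They determine the SRI, and they determine the pixelwise spectra and abundances once the spectra are normalized.

**Definition II.1.** *A solution is any real pair $(\xi',u')$, with the same $R$, state dimensions and degree bound, that produces the same HSI and MSI as $(\xi,u)$. The scene is* identifiable *if for every solution there is a permutation $\pi$ such that $t'_{n,\pi(r)}=t_{n,r}$ for all $n$ and $r$.*

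## III. Recoverability analysis

Let $K_0=\min(K,d^2k+1)$. Let $N$ be the number of coefficients of the laws in the $K_M$ bands of the MSI and in $K_0$ bands of the HSI:

$$N=\sum_{r=1}^R\left[K_0\binom{\dim(\alpha_r,\beta_r)+\delta}{\delta}+K_M\binom{\dim(\alpha_r,\gamma_r)+\delta}{\delta}\right].$$

**Theorem III.1.** *Let $R\ge2$, let Assumption 1 hold, and let $H>K_0N$. If $k=0$, assume that $\delta\ge2$. If $k\ge1$, assume that $\delta\ge2K_0+2$ and that every $c_r$ has at least one argument. Draw $(\xi,u)$ from any absolutely continuous distribution, and consider the conditions*

- *(a) $\nu_r\ge1$ for every $r$;*
- *(b) $q_M<K_M$;*
- *(c) $d^2q_H<K$;*
- *(d) $d^2q<K+d^2K_M$.*

*If all four hold, the scene is identifiable with probability one.*

*If one of them fails, then with probability one there is a continuum of solutions with distinct components, arbitrarily close to the truth. If (b) holds and (c) or (d) fails, these solutions can be chosen to have distinct SRIs.*

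Conditions (c) and (d) together are equivalent to $d^2k<K$. The abundance maps have full rank almost surely. Their distribution may be confined to an arbitrarily small neighborhood of one uniform mixture. Uniqueness does not use non-negativity, and the nearby solutions in the converse preserve strict positivity.

We first prove a uniqueness result for general sums of cones, and then show that it applies to the observed images.

### A. Curvature determines the terms

**Definition III.2.** *A* join map *with $M$ terms is a map*

$$F(s,\theta)=\sum_{i=1}^Ms_if_i(\theta_i),$$

*where each $f_i$ is a $C^3$ map from an open subset of $\mathbb R^{\nu_i}$ to a common Euclidean space. Its* dimension *is $M+\sum_i\nu_i$. A point is* regular *if $dF$ is injective there. A regular point is* curved *if all $\nu_i\ge1$ and there is a vector $\lambda$, orthogonal to the range of $dF$, for which all the Hessians*

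$$G_i=\nabla^2\langle\lambda,f_i\rangle(\theta_i)$$

*are nonsingular.*

Let $u=(s,\theta)$ be regular, and let $T$ be the range of $dF(u)$. Regularity forces $s_i\neq0$ whenever $\nu_i\ge1$. The image of a small neighborhood of $u$ is a graph

$$\{F(u)+\tau+\Gamma(\tau)\},\qquad \tau\in T,\quad\Gamma(\tau)\in T^\perp .$$

We use coordinates $\tau=\sum_i(a_if_i+Df_i\,b_i)$ on $T$, with $a_i\in\mathbb R$ and $b_i\in\mathbb R^{\nu_i}$. Here $f_i$ and $Df_i$ are evaluated at $\theta_i$.

**Lemma III.3.** *For $\lambda\in T^\perp$, the function $h=\langle\lambda,\Gamma\rangle$ satisfies*

$$h(\tau)=\sum_{i:\,\nu_i\ge1}\frac1{2s_i}\Big(1-\frac{a_i}{s_i}\Big)b_i^{\mathsf T}G_ib_i+\operatorname{cub}(b)+o(\|\tau\|^3),\tag{3}$$

*where $\operatorname{cub}$ is a cubic form in $b=(b_i)_i$ alone.*

*Proof.* Increase $s_i$ by $\sigma_i$ and $\theta_i$ by $\eta_i$. Up to $o(\|\tau\|^3)$, the increment of $F$ is

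$$\sum_i\sigma_if_i+(s_i+\sigma_i)\Big(Df_i\,\eta_i+\tfrac12D^2f_i[\eta_i,\eta_i]+\tfrac16D^3f_i[\eta_i,\eta_i,\eta_i]\Big).$$

Projecting on $T$ gives

$$a_i=\sigma_i+O(\|\tau\|^2),\qquad b_i=(s_i+\sigma_i)\eta_i+Q_i(\eta)+O(\|\tau\|^3),$$

with $Q_i$ quadratic in $\eta$ alone. Hence

$$\eta_i=\frac{b_i}{s_i}-\frac{a_ib_i}{s_i^2}+\widetilde Q_i(b)+O(\|\tau\|^3),$$

with $\widetilde Q_i$ quadratic in $b$ alone.

Pairing the increment with $\lambda$ shows that $h$ equals $\sum_i\frac12(s_i+\sigma_i)\eta_i^{\mathsf T}G_i\eta_i$ plus a cubic form in $\eta$, up to $o(\|\tau\|^3)$. Substitution gives (3). □

**Proposition III.4.** *Let $F$ and $F'$ be join maps with $M$ terms each, and let $\dim F'\le\dim F$. For almost every curved point $u$ of $F$, every $u'$ with $F'(u')=F(u)$ has the same terms as $u$, up to order.*

*Proof.* Let $p=\dim F$. Near a regular point, $F$ is bi-Lipschitz. By (F4), after removing a null set of points $u$, we may assume that $\dim F'=p$ and that $u'$ is regular.

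Cover the regular points of $F'$ by countably many open sets, each mapped onto a $p$-dimensional manifold $\{g=0\}$, where $g$ is a $C^3$ submersion. Apply the second part of (F4) three times to $g\circ F$. At almost every zero of $g\circ F$, its derivatives up to order three vanish.

After removing a further null set, the two local images therefore have the same tangent space $T$ at $F(u)$, and their graph functions agree to third order. Take $\lambda$ as in Definition III.2. Then both join maps give the same derivatives $D^2h$ and $D^3h$ at $0$.

By (3), the kernel of $D^2h$ is $W=\operatorname{span}\{f_1,\dots,f_M\}$. For $v\in W$, both $D^2h$ and $D^3h[v,\cdot,\cdot]$ define bilinear forms on $T/W$, and the first is nondegenerate. So we may define

$$E(v)=-(D^2h)^{-1}D^3h[v,\cdot,\cdot]\in\operatorname{End}(T/W).$$

In the coordinates $b$, formula (3) gives

$$E\Big(\sum_iv_i\,s_if_i\Big)=\operatorname{diag}(v_1I_{\nu_1},\dots,v_MI_{\nu_M}).\tag{4}$$

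Thus $E$ is injective, its image is an algebra isomorphic to $\mathbb R^M$, and it sends the terms $s_if_i$ to the $M$ coordinate idempotents.

Now apply (3) to $F'$. The $M$ independent vectors $f'_i$ lie in the kernel of $D^2h$, so they span $W$. If some $\nu'_i$ were zero, (3) would give $E(f'_i)=0$, contrary to injectivity. Hence (4) also holds for $F'$.

The operators $E(s'_if'_i)$ are therefore $M$ nonzero idempotents of $E(W)\cong\mathbb R^M$ with pairwise zero products. They must be the coordinate idempotents. Since $E$ is injective, the terms coincide up to order. □

By (4), the map $v\mapsto E(v)$ is a block-term tensor with ranks $(\nu_i,\nu_i,1)$. This is the LL1 structure announced in the introduction.

### B. Windows

A *window* is a nonempty set $\omega$ of pixels with a vector $\bar p_n\in\mathbb R^H$ for each $n\in\omega$. Its observation map is

$$F^\omega_\xi(u_\omega)=\Big(\sum_{n\in\omega}\bar p_nz_n^{\mathsf T},\ (y_n)_{n\in\omega}\Big).$$

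This is a join map with $R|\omega|$ terms and dimension $q|\omega|$. The term $(n,r)$ has HSI part $s_{n,r}\bar p_nc_r^{\mathsf T}$. It has $s_{n,r}m_r$ in the MSI slot $n$, and zero in the other slots. We call the window *admissible* if

$$k|A|<K\operatorname{rank}\{\bar p_n:n\in A\}\quad\text{for all nonempty }A\subseteq\omega.\tag{5}$$

In the next two lemmas, we assume the hypotheses of Theorem III.1, conditions (a)–(d), and $K=K_0$.

**Lemma III.5.** *For an admissible window and almost every $\xi$, almost every $u_\omega$ is a curved point of $F^\omega_\xi$.*

The proof is in Appendix A.

For a set $\omega$ of pixels, let $\Pi_\omega$ be the orthogonal projector whose kernel is spanned by the $p_n$ with $n\notin\omega$. From now on we take $\bar p_n=\Pi_\omega p_n$. The two entries of $F^\omega_\xi(u_\omega)$ are then $\Pi_\omega Y_H^{(3)}$ and the MSI pixels in $\omega$, so they are known from the data.

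**Lemma III.6.** *The whole image is an admissible window. Every set $B$ of at most $N$ pixels is disjoint from some admissible window.*

*Proof.* Write $\operatorname{rk}(A)=\operatorname{rank}\{p_n:n\in A\}$ and $\phi(A)=K\operatorname{rk}(A)-k|A|$. Assumption 1 gives $|A|\le d^2\operatorname{rk}(A)$. Hence

$$\phi(A)\ge(K-d^2k)\operatorname{rk}(A)\ge\operatorname{rk}(A),$$

which proves the first claim.

Among the sets containing $B$, let $A^*$ be a largest minimizer of $\phi$. On the whole image, $\phi$ is at least $H$, and $H>KN\ge\phi(B)$. So the complement $\omega$ of $A^*$ is nonempty. For nonempty $A\subseteq\omega$, the choice of $A^*$ gives

$$K\operatorname{rank}\{\Pi_\omega p_n:n\in A\}-k|A|=\phi(A\cup A^*)-\phi(A^*)>0.\qquad\square$$

### C. Proof of sufficiency in Theorem III.1

*Step 1: reductions.* We may assume that $K=K_0$. Indeed, a solution restricts to a solution on every set of $K_0$ HSI bands, and these sets cover all the bands. The permutations obtained for different sets agree, because the MSI parts of $t_{1,1},\dots,t_{1,R}$ are almost surely distinct.

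Identifiability is a semialgebraic condition. By Fubini's theorem, it suffices to prove it for almost every $u$, given almost every $\xi$.

Let $\mathcal C_r\subseteq\mathbb R^{K+K_M}$ be the Zariski closure of the cone $\{s\,x_r(\theta)\}$. Its dimension is at most $q\le K_M+k<K_M+K$. The constant coefficient of each law is free. So almost every $\xi$ satisfies

$$m_r\not\equiv0,\qquad x_r(0)\notin\mathcal C_{r'}\quad\text{for }r'\neq r.$$

Fix such a $\xi$ for which Lemma III.5 also holds in all admissible windows, of which there are finitely many. Regularity then gives $\dim\mathcal C_r=\nu_r+1$.

Let $\mathbb F$ be the countable field generated by the entries of $P$ and $\xi$. Almost every $u$ has the following three properties:

- its coordinates are algebraically independent over $\mathbb F$;
- every component has a nonzero MSI part;
- $t_{n,r}\notin\mathcal C_{r'}$ for $r'\ne r$.

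Suppose that two lists of terms in an admissible window agree up to order, and that one of them is the true list. By the second property, only terms of the same pixel can be matched. Since $\bar p_n\ne0$, the components of each pixel of the window then agree up to order.

*Step 2: every solution has the true cones.* Let $(\xi',u')$ be any solution, and put $\mathbb F'=\mathbb F(\xi')$. This extension has transcendence degree at most $N$. Deleting at most $N$ coordinates of $u$ therefore leaves a family that is algebraically independent over $\mathbb F'$. By Lemma III.6, some admissible window $\omega$ avoids the pixels of the deleted coordinates.

Consider the set of $v$ for which $F^\omega_\xi(v)=F^\omega_{\xi'}(v')$ holds for some $v'$ with a different unordered list of terms. This set is null by Lemma III.5 and Proposition III.4. It is defined over $\mathbb F'$, so by (F1) it does not contain $u_\omega$.

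Fix $n\in\omega$. We obtain a permutation $\pi$ with $t'_{n,\pi(r)}=t_{n,r}$ for all $r$. By (F1) again, $s\,x_r(\theta)$ lies in the cone of $x'_{\pi(r)}$ for an open set of $(s,\theta)$. Hence $\mathcal C_r\subseteq\mathcal C'_{\pi(r)}$, and

$$\nu_r+1=\dim\mathcal C_r\le\dim\mathcal C'_{\pi(r)}\le\nu_{\pi(r)}+1.$$

Summing over $r$ forces equality throughout. By (F2), $\mathcal C'_{\pi(r)}=\mathcal C_r$. In particular, $t'_{n,\pi(r)}\in\mathcal C_r$ at *every* pixel $n$ of the image.

*Step 3: the cones determine the components.* By (F3), the unit vectors of $\mathcal C_r$ are covered by finitely many smooth maps $f$, each in at most $\nu_r$ variables. Every point of $\mathcal C_r$ has the form $s f(\theta)$ for one of these maps.

The solution therefore writes the data as a value of one of finitely many join maps with $IJR$ terms and dimension at most $IJq$. These maps depend only on $\xi$. Apply Proposition III.4 to each of them, with the whole image as the window. Outside a further null set of $u$, the components of the solution agree with the true ones up to order within each pixel.

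Finally, $t_{n,r}=t'_{n,\pi(r')}$ implies $t_{n,r}\in\mathcal C_{r'}$, and hence $r'=r$. So the same permutation $\pi$ works at all pixels. □

### D. Proof of necessity in Theorem III.1

Suppose that (a) fails, say $\nu_1=0$. Replace $x_2$ by $x_2+\varepsilon x_1$ and $s_{n,1}$ by $s_{n,1}-\varepsilon s_{n,2}$. This preserves the data and changes the components.

For the other cases, let $\Phi$ be the polynomial map from $(\xi,u)$ to the data. Its rank is locally constant at almost every point. At such a point, every vector in $\ker d\Phi$ is tangent to a curve of solutions. It therefore suffices to find a kernel vector that moves a component.

Suppose that (b) fails. Select $K_M$ of the coordinates $\gamma$. Almost surely, the derivatives of $y_n$ along them form a basis at each pixel. Since $R\ge2$, some material $r$ owns fewer than $K_M$ of the selected coordinates. Choose a vector $v$ outside the span of the corresponding derivatives at pixel 1.

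Add $\varepsilon v$ to $m_r$, and cancel the first-order effect on every $y_n$ using the selected coordinates. The HSI is unchanged. The MSI part of $t_{1,r}$ moves by $s_{1,r}v$ plus a vector of that span, which is nonzero.

Suppose finally that (b) holds and $d^2k\ge K$. Let $J_n^H$ and $J_n^M$ be the Jacobians of $z_n$ and $y_n$ in the $q$ unknowns of pixel $n$. Apart from the zero columns imposed by the model, their entries are generic. Thus $\ker J_n^M$ has dimension $k$. By (b), it contains no nonzero vector supported on the coordinates $\gamma$. It follows that $V_n=J_n^H\ker J_n^M$ has dimension $\min(k,K)$.

Consider the linear map

$$\prod_nV_n\to\mathbb R^{H\times K},\qquad(v_n)_n\mapsto\sum_np_nv_n^{\mathsf T}.$$

Its domain has dimension $d^2H\min(k,K)\ge HK$. If it is not injective, a nonzero element of its kernel lifts to a vector of $\ker d\Phi$ that moves the SRI.

Otherwise the map is bijective, and $k=K/d^2<K$. Choose $v\notin V_1$ and add $\varepsilon v$ to $c_1$. By surjectivity, some $(v_n)_n$ cancels the first-order effect on the HSI without affecting the MSI. The pixel $z_1$ moves by $s_{1,1}v+v_1\neq0$. □

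### E. Consequences

**Corollary III.7.** *Assume the hypotheses of Theorem III.1 and (a)–(d). For almost every scene, there are $\varepsilon_0,C>0$ with the following property. If the images are perturbed by noise of norm $\varepsilon\le\varepsilon_0$, the least-squares fit of (1)–(2) over $(\xi,u)$ attains its minimum. After relabeling, the components of every minimizer are within $C\varepsilon$ of the true ones.*

The proof is in Appendix B. The constants depend on the scene and are not explicit.

**Corollary III.8.** *Consider a single $K$-band image with pixels $\sum_{r=1}^Rs_{n,r}c_r(\theta_{n,r})$. Let $R\ge2$, let all $\nu_r\ge1$, and let the unknown laws have degree at most $\delta$, where $\delta\ge2$. Suppose that the image has more than $K\sum_r\binom{\nu_r+\delta}{\delta}$ pixels. For almost every scene, the components are unique up to one relabeling if and only if*

$$R+\sum_r\nu_r<K.$$

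*Proof.* Let $q<K$, and use single pixels as windows. To obtain one curved point, take unit abundances, and let the values and first derivatives of the laws at $0$ be $e_1,\dots,e_q$. Take $\lambda=e_{q+1}$ and identity Hessians. Almost every point is then curved, by the first paragraph of Appendix A.

The number of pixels exceeds the number of coefficients. So Step 2 applies with one pixel that avoids the deleted coordinates, and Step 3 applies to each pixel separately.

If $q\ge K$, repeat the argument for the failure of (b) with any $K$ of the pixelwise unknowns. □

**Remark III.9.** Proposition III.4 is nonparametric. For any $C^3$ laws that make almost every point curved, it excludes wrong components for every fixed competing family of $C^3$ laws of the same format, with probability one. Polynomials serve to produce curved points, and to handle all competitors at once with one finite pair of images.

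**Remark III.10.** Take $d=4$, $K=173$ and $K_M=10$, as in [1], and let all parameters act on both images. Then (d) reads $q\le20$. With $K_M=4$, it reads $q\le14$, which allows seven one-parameter materials.

For $k=0$, the size hypothesis is mild. With $K_M=10$, three materials with two parameters each and quadratic laws give $K_0N=198$. The Lake Tahoe HSI of [1] has 500 pixels. Near the threshold, however, our bounds are very large. Ten one-parameter materials require $\delta\ge324$ and about $10^8$ HSI pixels. Conditions (a)–(d) are sharp, but we do not claim that the bounds on the degree and on the image size are.

## IV. Algorithms

Formula (4) unmixes a pixel by one eigendecomposition, given the third derivative of the data manifold. In the simplest case, the manifold itself can be found by linear algebra. Algorithm 1 first fits the polynomials that vanish on the data, as in [21]. It then separates them by the matrix pencil method for LL1 decompositions [20, Theorem 4.1].

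**Algorithm 1: recovery for one-parameter quadratic laws**

*Input:* $\mathcal Y_H$, $\mathcal Y_M$, $P$, $R$.

1. Compute a rank factorization $Y_M^{(3)}=XV_M^{\mathsf T}$ with $3R$ columns. Let $\chi_n^{\mathsf T}$ be the rows of $X$.
2. Compute the space $\mathcal Q$ of symmetric matrices $Q$ such that $\chi_n^{\mathsf T}Q\chi_n=0$ for all $n$.
3. Draw independent Gaussian elements $Q,Q'$ of $\mathcal Q$. Compute the spectral projectors $E_1,\dots,E_R$ of $Q^{-1}Q'$.
4. Set $V_H^{\mathsf T}=(PX)^\dagger Y_H^{(3)}$.

*Output:* $t_{n,r}=(V_HE_r\chi_n,\ V_ME_r\chi_n)$.

**Proposition IV.1.** *Let $\delta=2$, and let each material have one parameter, acting on both images. Suppose that $K_M\ge3R$, $IJ\ge\binom{3R+1}{2}$ and $\operatorname{rank}P\ge3R$. For noiseless data and almost every scene, Algorithm 1 returns the components, up to one relabeling, with probability one.*

*Proof.* Let $w_n\in\mathbb R^{3R}$ consist of the blocks $s_{n,r}(1,\theta_{n,r},\theta_{n,r}^2)$, and let $U$ have rows $w_n^{\mathsf T}$. Then

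$$Y_M^{(3)}=UC_M^{\mathsf T},\qquad Z^{(3)}=UC_H^{\mathsf T},$$

where $C_M$ and $C_H$ hold the coefficients of the laws.

The matrices $C_M$ and $PU$ generically have full column rank. For $PU$, one example suffices: place a basis on $3R$ rows of $U$ that correspond to independent columns of $P$, and set the other rows to zero. Hence $\chi_n=Aw_n$ for an invertible matrix $A$, with $V_MA=C_M$ and $V_HA=C_H$.

Consider a quadratic form that vanishes on all possible vectors $w_n$. Setting all blocks but one to zero shows that each diagonal block is a multiple of $Q_0(a,b,c)=ac-b^2$. The off-diagonal blocks then vanish, because the vectors $(1,\theta,\theta^2)$ span $\mathbb R^3$.

Each new generic sample lowers the dimension of the space of forms vanishing on the samples, until only these forms remain. So $\binom{3R+1}{2}$ samples suffice, and

$$\mathcal Q=\{A^{-\mathsf T}\operatorname{diag}(\mu_1Q_0,\dots,\mu_RQ_0)A^{-1}:\mu\in\mathbb R^R\}.$$

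Therefore $Q^{-1}Q'=A\operatorname{diag}\big((\mu'_r/\mu_r)I_3\big)A^{-1}$. The ratios are almost surely distinct, so each $E_r$ extracts one block of $w_n$. □

## V. Conclusion

In this paper, we showed that curved spectral variability can replace spatial low rank as the source of uniqueness in joint HSR and HU. For generic polynomial laws of sufficient degree, large enough images and a blur satisfying Assumption 1, recovery holds exactly when every material varies and three counting conditions are met. This complements [1]: for fixed endmembers, generic abundance maps cannot be unmixed, and an assumption such as low rank remains necessary.

Three problems remain open: the smallest degree and image size for which the conditions suffice, the case of abundances that sum exactly to one, and an efficient algorithm for general laws.

## Appendix A. Proof of Lemma III.5

Let $\mathsf J$ be the Jacobian of $F^\omega_\xi$, and put $\Delta=\det(\mathsf J^{\mathsf T}\mathsf J)$. For any vector $\zeta$, the vector

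$$\lambda(\zeta)=\big(\Delta I-\mathsf J\operatorname{adj}(\mathsf J^{\mathsf T}\mathsf J)\mathsf J^{\mathsf T}\big)\zeta$$

is orthogonal to the range of $\mathsf J$. It equals $\Delta\zeta$ when $\zeta$ is already orthogonal to that range. Each $\Delta\det G_{n,r}(\lambda(\zeta))$ is a polynomial in $(\xi,u_\omega,\zeta)$. If none of these polynomials is identically zero, neither is their product, and the lemma follows. It thus suffices, for each pixel $n_0\in\omega$, to construct one regular point and one normal vector for which all the $G_{n_0,r}$ are nonsingular.

Set all abundances to 1. Each of the $q$ unknowns of pixel $n$ gives a pair $(g^H,g^M)\in\mathbb R^K\times\mathbb R^{K_M}$, which is a value or a partial derivative of a law. The corresponding column of $\mathsf J$ has HSI part $\bar p_n(g^H)^{\mathsf T}$, and $g^M$ in MSI slot $n$. The model imposes $g^H=0$ for a coordinate $\gamma$, and $g^M=0$ for a coordinate $\beta$.

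Order the unknowns with the coordinates $\gamma$ first, the abundances and the coordinates $\alpha$ next, and the coordinates $\beta$ last. Put

$$\kappa=q-k=\min(K_M,\,q-q_H).$$

By (b), $\kappa>q_M$. So the first $\kappa$ unknowns include every $\gamma$ and no $\beta$, and unknown number $\kappa$ belongs to the middle group.

*Case $k\ge1$.* Give weight $k+1$ to $n_0$ and weight $k$ to the other pixels. By (5), Theorem I.1 applies to the vectors $\bar p_n$. It gives cyclic intervals $\mathcal J_n$ such that the matrices

$$\bar p_ne_j^{\mathsf T},\qquad n\in\omega,\quad j\in\mathcal J_n,\tag{6}$$

are linearly independent. Let $j_0$ be the last element of $\mathcal J_{n_0}$.

At each pixel $n$, prescribe the pair $(0,e_l)$ for each unknown $l\le\kappa$. For the remaining $k$ unknowns, prescribe $(e_j,0)$, where $j$ runs in order through the first $k$ elements of $\mathcal J_n$. At $n_0$ only, replace the pair of unknown $\kappa$ by $(e_{j_0},e_\kappa)$.

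The resulting columns of $\mathsf J$ are independent. In a linear relation, the MSI slots eliminate the coefficients with $l\le\kappa$, and (6) eliminates the others.

Choose a matrix $\Lambda$ that has inner product 1 with $\bar p_{n_0}e_{j_0}^{\mathsf T}$ and is orthogonal to the other matrices in (6). Let $\lambda$ have HSI part $\Lambda$, the vector $-e_\kappa$ in slot $n_0$, and zero in the other slots. Then $\lambda$ is orthogonal to all the columns, and $G_{n_0,r}$ is the Hessian of

$$\langle\Lambda^{\mathsf T}\bar p_{n_0},c_r\rangle-\langle e_\kappa,m_r\rangle .$$

Both vectors paired with the laws are nonzero. We can therefore prescribe the second derivatives at $n_0$ so that each of the two summands has identity Hessian in its own arguments. Their sum is positive definite.

It remains to realize these prescriptions by polynomials. For $n\ne n_0$, they depend only on the starting point $j\in\{1,\dots,K\}$ of $\mathcal J_n$. Give such a pixel the states $j\mathbb 1$, and give $n_0$ the states $0$.

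For a map $c_r$ or $m_r$ with first argument $\tau$, set

$$\rho_j=\prod_{j'\in\{0,\dots,K\}\setminus\{j\}}(\tau-j')^2 .$$

Sums of the $\rho_j$ times affine maps realize arbitrary values and gradients at the $K+1$ states. Adding $\rho_0$ times a quadratic form then sets the Hessian at $0$ without changing these. The degree is at most $2K+2$. If $m_r$ has no argument, only its value is prescribed, and that value is the same at all pixels.

*Case $k=0$.* Here $\kappa=q$. Give every pixel the states $0$. Prescribe the pairs $(0,e_l)$ for $l<\kappa$, and $(e_1,e_\kappa)$ for $l=\kappa$. The MSI slots show that the point is regular.

Let $\lambda$ have HSI part $\bar p_{n_0}e_1^{\mathsf T}$, and $-\langle\bar p_{n_0},\bar p_n\rangle e_\kappa$ in slot $n$. This vector is orthogonal to all the columns. Since $\bar p_{n_0}\neq0$ by (5), the Hessians can be chosen as before. Only derivatives of order at most two at one state are prescribed, so degree 2 suffices. □

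## Appendix B. Proof of Corollary III.7

Let $\mathcal D$ be the image of $\Phi$. It is semialgebraic, and its dimension is the generic rank of $\Phi$. Let $\mathcal D_0\subseteq\mathcal D$ consist of the data of non-identifiable scenes. By (F3), choose a semialgebraic section $\sigma$ of $\Phi$, and a partition of $\mathcal D$ into cells that is compatible with $\mathcal D_0$ and on whose cells $\sigma$ is $C^1$.

The union of the frontiers of the cells has dimension less than $\dim\mathcal D$, so its preimage under $\Phi$ is null. For almost every scene, the noiseless data $Y$ therefore have a neighborhood in which $\mathcal D$ coincides with a single cell. By Theorem III.1, we may also assume that $Y\notin\mathcal D_0$. This cell is then disjoint from $\mathcal D_0$.

A small closed ball about $Y$ meets $\mathcal D$ in a compact set. So for small $\varepsilon$, the noisy data have a nearest point in $\mathcal D$. Every nearest point $Y'$ satisfies $\|Y'-Y\|\le2\varepsilon$. Any minimizer with data $Y'$ has the components of $\sigma(Y')$, up to relabeling. These components are a locally Lipschitz function of $Y'$ on the cell, which proves the claim. □

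## Appendix C. Spatial degradation matrices

In [1], $d=4$ and $P=P_2\boxtimes P_1$. For $I=4I_H$, the first factor has entries

$$(P_1)_{i,j}=g(j-4i+2),$$

where $g$ is a Gaussian with $\sigma^2=81\log(2)/8$, truncated to $\{-4,\dots,4\}$.

Group the columns by their index modulo 4. Three of the groups form triangular matrices with nonzero diagonals. The fourth is tridiagonal, with entries $g(0)$ and $g(4)$. It is strictly diagonally dominant, since $g(4)/g(0)<1/3$.

The same holds for $P_2$. The 16 Kronecker products of these invertible matrices partition the columns of $P$ into bases, as Assumption 1 requires.
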